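# Local statistics and the opening of the gap in a solvable circular ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muttalib and Ismail deformed Dyson's circular unitary ensemble of $N$ levels by a solvable weight with two parameters $a$ and $q$. They argued that for bounded $N(1-q)$ it develops a gap and moves towards Poisson statistics. We determine the local statistics throughout the spectrum when $0\le a<1$ and $0<q<1$ depend on $N$ in an arbitrary way. The sine kernel holds at every point separated from the minimum of the weight by a diverging mean number of levels, so there is no crossover to Poisson statistics. The remaining levels are governed by $g=(1-a)q^{N/2}/\ln(1/q)$. They follow the sine law if $g\to0$, and form the Airy edges of a gap if $g\to\infty$. In between we obtain explicit kernels built from hypergeometric and Macdonald functions. Limits other than Dyson's occur up to $N\ln(1/q)=2\ln N-2\ln\ln N+O(1)$, and not beyond.

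&nbsp;

The eigenphases of a chaotic system without time reversal symmetry are commonly modelled by Dyson's circular unitary ensemble, whose correlations on the scale of the mean spacing are given by the sine kernel [1]. Localization is expected to weaken these correlations. It is natural to ask how much of this effect can be reproduced by giving the eigenphases a one-body weight.

Muttalib and Ismail [2] proposed for this purpose the two-parameter weight of the Askey–Szegő polynomials [3]. They argued that its effect survives at large $N$ only if $N(1-q)$ stays bounded, that a gap then opens, and that the number variance acquires a linear term. Several parts of the parameter range are now understood. The limit $q\to1$ with $a=q^\kappa$ is the circular Jacobi ensemble, which has a confluent hypergeometric kernel for fixed $\kappa$ [4] and a gap for $\kappa$ proportional to $N$ [5]. For integer $\kappa$ the weight is a trigonometric polynomial, and leads to special cases of the massive kernels of Damgaard and Nishigaki [6]. For $a=0$ it is a theta function, as in the Chern–Simons matrix model [7]. Bulk universality is known for fixed smooth external fields [8]. These results do not cover arbitrary sequences of parameters, along which the weight can vary on the scale of the level spacing.

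In this paper we find how far the model can depart from Dyson's ensemble, for all sequences with $0\le a<1$. This range contains every limit considered in [2], and as in that work we treat unitary symmetry only. We will see that the departures are confined to a bounded number of levels. On the other hand, they persist for values of $N(1-q)$ as large as $2\ln N$, and we construct the processes through which the gap opens.

The model is the joint distribution

$$
P(\theta_1,\dots,\theta_N)\propto\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^2\prod_j w(\theta_j),\qquad
w(\theta)=|D(e^{i\theta})|^2,\qquad D(z)=\frac{(q^{1/2}z;q)_\infty}{(aq^{1/2}z;q)_\infty},
\tag{1}
$$

where $(x;q)_n=\prod_{k=0}^{n-1}(1-xq^k)$. The weight is even and has its minimum at $\theta=0$. The correlation functions are determinants of a kernel $K_N$, given in (10) below, and the density is $\sigma_N(\theta)=K_N(\theta,\theta)$. We write

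$$
q=e^{-\epsilon},\qquad L=\frac{N\epsilon}2,\qquad g=\frac{(1-a)q^{N/2}}{\epsilon},
\tag{2}
$$

and, for real $t\ge0$,

$$
\alpha_t=\frac{(1-a)q^{t/2}}{1-aq^t},\qquad \rho_t=\sqrt{1-\alpha_t^2},\qquad
\Lambda_t=-\frac{\alpha_t}{\partial_t\alpha_t}=\frac2\epsilon\,\frac{1-aq^t}{1+aq^t}.
\tag{3}
$$

All our limits have the form

$$
K^F(x,y)=\frac{\operatorname{Im}\,[F(x)\overline{F(y)}]}{\pi(x-y)},
\tag{4}
$$

extended to $x=y$ by continuity. The sine kernel corresponds to $F=e^{i\pi x}$. We say that the *limit at $\theta_N$ on the scale $d$ is $F$* if the kernels $d\,K_N(\theta_N+xd,\theta_N+yd)$ are uniformly bounded on compact sets and tend to $K^F(x,y)$ whenever $xy\ne0$. This implies convergence of the rescaled point process, and of the moments of the number of levels in a bounded interval.

Let $N\to\infty$, with $a\in[0,1)$ and $q\in(0,1)$ depending on $N$. We will prove the following four statements. In the last three we assume, as we may along a subsequence, that $g$ and $L$ converge in $[0,\infty]$, and we denote the limits by the same letters.

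**(A)** *If $0\le\theta_N\le\pi$ and $\int_0^{\theta_N}\sigma_N\,d\theta\to\infty$, the limit at $\theta_N$ on the scale $1/\sigma_N(\theta_N)$ is the sine kernel.*

**(B)** *If $g=0$, the limit at the origin, on a suitable scale, is also the sine kernel.*

**(C)** *Let $0<g<\infty$ and $\kappa=ge^L$. If $L=\infty$, the limit at the origin on the scale $\epsilon$ is*

$$
F(x)=2\sqrt{\frac{g\cosh\pi x}{\pi}}\;\mathsf K_{1/2+ix}(2g),
\tag{5}
$$

*where $\mathsf K_\nu$ is the Macdonald function. If $0<L<\infty$, the limit on the same scale is*

$$
\begin{aligned}
F(x)&=\tanh^\kappa\!\Big(\frac L2\Big)\sqrt{\cosh\pi x}\;\frac{|\Gamma(\kappa+\frac12+ix)|}{\Gamma(\kappa+\frac12)}\;\frac{J(x)}{J(0)},\\
J(x)&=\int_{-L}^{L}e^{(1/2+ix)v}(1-e^{-L-v})^{\kappa}(1-e^{-L+v})^{\kappa-1}\,dv .
\end{aligned}
\tag{6}
$$

*If $L=0$, the limit on the scale $2/N$ is*

$$
F(x)=\frac{\Gamma(1+\kappa)}{\Gamma(1+2\kappa)}\,|2x|^\kappa e^{-ix}\,{}_1F_1(\kappa+1;2\kappa+1;2ix).
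\tag{7}
$$

**(D)** *If $g=\infty$, put*

$$
\theta_c=2\arcsin\alpha_N,\qquad d=\Big(\frac{4\alpha_N}{\rho_N\Lambda_N^2}\Big)^{1/3}.
\tag{8}
$$

*Then $\theta_c/d\to\infty$, and the limit at $\theta_c$ on the scale $d$ is the Airy kernel, $F=\sqrt\pi\,[\mathrm{Ai}(-x)+i\,\mathrm{Ai}'(-x)]$. For large $N$ and all $M\ge1$, the mean number of levels in $|\theta|\le\theta_c-Md$ is at most $Ce^{-M/C}$.*

Here and below $C$ denotes a positive absolute constant, not always the same. The kernel (7) is that of [4]. We have not found (5), or (6) for non-integer $\kappa$, in the random matrix literature. The passage to (6) is of the same kind as Koornwinder's limit from $q$-ultraspherical polynomials to Jacobi functions [9].

We use the polynomials $\varphi_n$ with positive leading coefficients that are orthonormal for $w\,d\theta/2\pi$. They are known explicitly [2,3]:

$$
\varphi_n(z)\propto\sum_{k=0}^n\frac{(aq;q)_k\,(a;q)_{n-k}}{(q;q)_k\,(q;q)_{n-k}}\,q^{-k/2}z^k .
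\tag{9}
$$

Set $z=e^{i\theta}$, $s=\sin(\theta/2)$, $c=\cos(\theta/2)$ and $f_n(\theta)=\sqrt{w(\theta)}\,e^{-in\theta/2}\varphi_n(z)$. After removal of a phase factor that cancels from all determinants, the Christoffel–Darboux formula [10] reads

$$
K_N(\theta,\theta')=\frac{\operatorname{Im}\,[f_N(\theta)\overline{f_N(\theta')}]}{2\pi\sin[(\theta-\theta')/2]},\qquad
\sigma_N(\theta)=\frac1{2\pi}\sum_{n<N}|f_n(\theta)|^2 .
\tag{10}
$$

The ratio of the constant to the leading coefficient in (9) is $\alpha_n$. Moreover, $D$ is analytic and has no zeros on the closed unit disc. Szegő's recurrence and his asymptotic formula at fixed $a,q$ [10] therefore give

$$
\rho_nf_n=e^{i\theta/2}f_{n-1}+\alpha_ne^{-i\theta/2}\overline{f_{n-1}},\qquad
\lim_{n\to\infty}e^{-in\theta/2}f_n=e^{i\arg D(z)} .
\tag{11}
$$

One step multiplies $|f_n|$ by at most $(1+\alpha_n)/\rho_n$, with equality at $\theta=0$. Hence

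$$
|f_n(\theta)|\ge f_n(0)=\exp\Big(-\sum_{j>n}\operatorname{artanh}\alpha_j\Big),\qquad \sigma_N(\theta)\ge\sigma_N(0).
\tag{12}
$$

In [2], $f_N$ is replaced by the asymptotic form in (11). By (11) and (12), this replacement is uniformly accurate if and only if $\sum_{n>N}\alpha_n\to0$.

The function $\alpha_t$ is a positive combination of decaying exponentials, so it is decreasing and convex. From (3) and the identity $\rho_t^2=(1-q^t)(1-a^2q^t)/(1-aq^t)^2$ we also have

$$
\epsilon\Lambda_t\le2,\qquad 0\le\partial_t\Lambda_t\le1,\qquad g\le\alpha_N\Lambda_N\le2g,\qquad
\tfrac12\min(N,\epsilon^{-1})\le\Lambda_N\rho_N^2\le2N .
\tag{13}
$$

To pass from $f_N$ to the kernel we use normal families, in the spirit of Lubinsky [11]. Suppose that $d\to0$, and that for some real-linear maps $T_N$ of $\mathbb C$ with determinant one,

$$
F_N(x)=T_Nf_N(\theta_N+xd)\longrightarrow F(x)\ne0\quad\text{locally uniformly on }\mathbb R .
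\tag{14}
$$

*Then the rescaled kernel tends to $K^F$ locally uniformly.* Since $T_N$ preserves the numerator in (10), only a neighbourhood of the diagonal needs attention.

The zeros of $\varphi_N$ lie in the open unit disc [10], so $f_N/\overline{f_N}$ is a Blaschke product in $z$. The map $T_N$ acts on this ratio by an automorphism of the disc. Thus $b_N=F_N/\overline{F_N}$ extends to a meromorphic function of $x$, of modulus less than one above the real axis and greater than one below it. By (14), on a small complex disc around any real point, the $b_N$ with large $N$ omit a fixed arc of the unit circle. The theorems of Montel and Vitali show that they converge with their derivatives near that point. The claim follows from

$$
2i\operatorname{Im}\,[F_N(x)\overline{F_N(y)}]=\overline{F_N(x)F_N(y)}\,[b_N(x)-b_N(y)].
$$

We also need two estimates for the weight on $0<\theta<2\pi$. Let $H(v)=\ln(1-e^{-v}z)$ and $b=\ln(1/a)\in(0,\infty]$, so that

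$$
\ln D(z)=\sum_{k\ge0}\big[H((k+\tfrac12)\epsilon)-H(b+(k+\tfrac12)\epsilon)\big].
$$

We have $\partial_\theta H=-i\partial_vH$ and $|\partial_v^jH|\le C(v+s)^{-j}$ for $j=1,2,3$. On a cell of length $\epsilon$, the midpoint value of a function $h$ differs from its mean by at most $(\epsilon/8)\int|h''|$. Summing over cells gives

$$
\ln w=V+O\big(\min(1,\epsilon/s)\big),\qquad
\partial_\theta\arg D=-\frac1\epsilon\ln\Big|\frac{1-az}{1-z}\Big|+O\Big(\frac{\epsilon}{s^2}\Big),
\tag{15}
$$

where $V=(2/\epsilon)\int_0^b\operatorname{Re}H\,dv$. For the bound $O(1)$, the first cell of each sum is treated separately: there $|\partial_vH|\le C/v$ bounds the error by $C\int_0^1|\ln2u|\,du$. The function $V$ is concave, because $V''=-(1-a^2)/(\epsilon|1-az|^2)$.

We begin with the case $g=0$, $L=\infty$, where the approximation of [2] is valid. Indeed $\sum_{n>N}\alpha_n\le2g/(1-q^N)\to0$. Therefore $f_N=e^{i\Psi_0}(1+o(1))$ uniformly, with

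$$
\Psi_0=\frac{N\theta}2+\arg D=\frac{N\theta}2-\sum_{j\ge1}\frac{1-a^j}{2\sinh(j\epsilon/2)}\,\frac{\sin j\theta}{j}.
$$

Using $1-a^j\le\min(1,ge^Lj\epsilon)$ and comparing the differentiated sums with integrals of decreasing functions, we get

$$
\epsilon\Psi_0'\ge L-\int_0^\infty\frac{\min(1,ge^Lv)}{2\sinh(v/2)}\,dv\ge\min\Big(L,\ln\frac1g\Big)-C,\qquad \epsilon^2|\Psi_0''|\le C .
\tag{16}
$$

Thus $\epsilon\Psi_0'\to\infty$ uniformly. Also $\Psi_0'\to\infty$, since for $\epsilon\ge1$ we have $ge^L\le1$ and hence $\Psi_0'\ge N/2-C$. It follows that (14) holds at every sequence $\theta_N$, with $d=\pi/\Psi_0'(\theta_N)$, a rotation for $T_N$, and $F=e^{i\pi x}$. This proves (A) and (B) in this case.

For the other cases we need a formula that allows for a gap. We obtain it by the discrete WKB method [12], keeping the errors uniform in all parameters. Put $X_n+iY_n=e^{i(\theta-\pi)/4}f_n$. Then (11) becomes

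$$
\rho_nX_n=cX_{n-1}-(s+\alpha_n)Y_{n-1},\qquad \rho_nY_n=(s-\alpha_n)X_{n-1}+cY_{n-1}.
\tag{17}
$$

This describes a wave of energy $s$ meeting a barrier of height $\alpha_n$. Where $s>\alpha_t$, define

$$
\xi_t=\sqrt{1-\frac{\alpha_t^2}{s^2}},\qquad \mu_t=\Big(\frac{s-\alpha_t}{s+\alpha_t}\Big)^{1/4},\qquad
e^{ik_t}=\frac{c+is\xi_t}{\rho_t},\qquad B_t=\frac{\Lambda_t\,s\,\xi_t^3}{\rho_t},
\tag{18}
$$

with $0<k_t<\pi$. In terms of $\zeta_n=\mu_nX_n+iY_n/\mu_n$, equation (17) reads

$$
\zeta_{n+1}=e^{ik_{n+1}}\big(\zeta_n\cosh\delta_n+\overline{\zeta_n}\sinh\delta_n\big),\qquad
\delta_n=\int_n^{n+1}m_t\,dt,\qquad m_t=\partial_t\ln\mu_t=\frac{s\,|\partial_t\alpha_t|}{2(s^2-\alpha_t^2)} .
$$

Assume $s>\alpha_N$ and $B_N\ge1$. The functions $m_t$, $|\cot k_t|$ and $1/\sin k_t$ are nonincreasing, and

$$
\frac{m_N}{\sin k_N}=\frac{\alpha_N}{2sB_N}\le\frac1{2B_N},\qquad
\sum_{n\ge N}\delta_n^2\le\int_N^\infty m_t^2\,dt\le\frac{\alpha_N}{\Lambda_N}\int_0^{\alpha_N}\frac{d\alpha}{4(s-\alpha)^2}\le m_N .
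\tag{19}
$$

With $u_n=\overline{\zeta_n}/\zeta_n$ we have

$$
\ln(\zeta_{n+1}/\zeta_n)=ik_{n+1}+\delta_nu_n+O(\delta_n^2),\qquad u_{n+1}=e^{-2ik_{n+1}}u_n+O(\delta_n).
$$

The second relation gives

$$
\delta_nu_n=\tfrac12\delta_n(1-i\cot k_{n+1})(u_n-u_{n+1})+O(\delta_n^2/\sin k_N).
$$

Since $|u_n|=1$ and the sequences $\delta_n$ and $\delta_n\cot k_{n+1}$ are monotone, summation by parts and (19) give $\sum_{n\ge N}\delta_nu_n=O(1/B_N)$. Matching to the limit in (11), we obtain

$$
\zeta_N=e^{i\Psi}\big[1+O(1/B_N)\big],\qquad
\Psi=\frac{N\theta}{2}+\frac{\theta-\pi}4+\arg D+\sum_{n>N}\Big(\frac\theta2-k_n\Big),
\tag{20}
$$

with an absolute implied constant.

We now consider the density. For $s>\alpha_t$ let

$$
R_t(\theta)=\frac1\epsilon\operatorname{arccosh}\frac{(q^{-t/2}+aq^{t/2})\,s}{|1-az|}
=\frac1\epsilon\operatorname{artanh}\frac{\epsilon\Lambda_t\xi_t}{2}.
\tag{21}
$$

The two forms agree because $|1-az|^2=(1-a)^2+4as^2$. Differentiation gives $\partial_tR_t=1/(2\xi_t)=\partial_\theta k_t$, a relation familiar for slowly varying recurrences [13]. As $t\to\infty$, $R_t-t/2$ tends to $-\epsilon^{-1}\ln|(1-az)/(1-z)|$.

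Differentiate $\Psi$, use (15), and replace the monotone sum $\sum_{n>N}(\xi_n^{-1}-1)/2$ by an integral. Dropping the subscript $N$, we find $\Psi'=R+O(1/\xi+\epsilon/s^2)$. Now $R\ge\Lambda\xi/2$, $\xi\le\rho$ and $\epsilon\Lambda\le2$, so

$$
\frac1{\xi R}\le\frac2B,\qquad \frac{\epsilon}{s^2R}\le\frac4{B^2},\qquad \Psi'=R\,[1+O(1/B)].
\tag{22}
$$

Furthermore $|c|\le\rho$. By (18) and the second form of (21), the logarithmic $\theta$-derivatives of $s$, $\xi$, $\mu$ and $R$ are each bounded in modulus by

$$
\frac{|c|}{2s\xi^2}\le\frac{\Lambda\xi}{2B}\le\frac RB .
$$

Suppose that $B_N(\theta_N)\to\infty$ and take $d=\pi/R_N(\theta_N)$, which tends to zero by (22). The last bound shows that $s,\xi,\mu,R$ and $B$ change only by factors $1+o(1)$ on $\theta=\theta_N+xd$ for bounded $x$. Let $T_N$ be the map $f_N\mapsto e^{-i\Psi}\zeta_N$ with its coefficients frozen at $\theta_N$. Freezing the rotation $e^{i(\theta-\pi)/4}$ costs $O(d/\mu^2)$, which is $O(1/B)$ because $\mu^2\ge\xi/2$. By (20) and (22), condition (14) holds with $F=e^{i\pi x}$. We conclude that

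$$
B_N(\theta_N)\to\infty\quad\Longrightarrow\quad\text{the limit at }\theta_N\text{ is the sine kernel, and }\ \sigma_N(\theta_N)\sim\frac{R_N(\theta_N)}{\pi}.
\tag{23}
$$

Unlike the approximate density first obtained in [2], $R_N/\pi$ is never negative. For $a=q^{N/\lambda}$ and $q\to1$ it reduces to the Coulomb gas density found there, $(N/2\pi\lambda)\sqrt{(1+\lambda)^2-s^{-2}}$.

We next prove (D), for which we must follow the wave under the barrier. Let $0\le\theta<\pi$, and put $r_n=-Y_n/X_n$. As long as $\alpha_n\ge s$, (17) gives

$$
r_n=\frac{\alpha_n-s+c\,r_{n-1}}{c+(\alpha_n+s)\,r_{n-1}} .
$$

This map is increasing on $[0,\infty)$. It fixes $r_n^*=[(\alpha_n-s)/(\alpha_n+s)]^{1/2}$ and lowers every larger value. Since $\alpha_0=1$, we have $r_0=r_0^*\le1$, and $r_n^*$ decreases with $n$. Induction gives $r_n^*\le r_n\le1$, and consequently

$$
0\le-Y_n\le X_n,\qquad \frac{X_n}{X_{n-1}}\ge1+\frac{\sqrt{\alpha_n^2-s^2}}{\rho_n}\qquad(\alpha_n\ge s).
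\tag{24}
$$

Now let $g\to\infty$, write $\alpha,\rho,\Lambda$ for the values at $N$, and put

$$
\ell=\Big(\frac{\Lambda\rho^2}{2\alpha^2}\Big)^{1/3},\qquad \mu_*=\Big(\frac{\ell}{2\Lambda}\Big)^{1/4},\qquad\text{so that}\qquad d=\frac{2\alpha\ell}{\rho\Lambda}=\frac{2\mu_*^2}{\ell}.
$$

Since $\epsilon\le1/g$, both $\alpha\Lambda$ and $\Lambda\rho^2$ diverge by (13). So does $\alpha\Lambda\rho^2$, because $\max(\alpha,\rho^2)\ge\frac12$. Hence $\ell\to\infty$ and $\ell/(\Lambda\rho^2)\to0$. In particular $\ell/N$, $d/\rho$ and $d/\theta_c$ tend to zero.

For $\theta=\theta_c+xd$ and $n=N+u\ell$, with $x$ and $u$ bounded, (3) and (13) give

$$
s=\alpha\Big[1+(x+o(1))\frac\ell\Lambda\Big],\qquad \alpha_n=\alpha\Big[1-(u+o(1))\frac\ell\Lambda\Big],\qquad \rho_n\sim\rho,\qquad \frac c{\rho_n}=1+O(\ell^{-2}).
$$

The variables $P_n=\mu_*X_n$ and $Q_n=Y_n/\mu_*$ therefore satisfy

$$
\begin{pmatrix}P_n\\Q_n\end{pmatrix}=\left[1+\frac1\ell\begin{pmatrix}0&-1\\x+u&0\end{pmatrix}+o\Big(\frac1\ell\Big)\right]\begin{pmatrix}P_{n-1}\\Q_{n-1}\end{pmatrix}.
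\tag{25}
$$

For $x+u>0$ we have $B_n\to2(x+u)^{3/2}$ and $(\mu_n/\mu_*)^4\to x+u$. Applying (20) at the index $n$, we get for $x+u\ge1$

$$
(x+u)^{1/2}P_n^2+(x+u)^{-1/2}Q_n^2=1+O\big((x+u)^{-3/2}\big)+o(1).
\tag{26}
$$

Thus $(P_n,Q_n)$ is bounded at one value of $u$. Along a subsequence, the Euler scheme (25) then converges to a solution of $P''=-(x+u)P$, $Q=-P'$. By (24), $P$ is nonnegative and nondecreasing for $u<-x$, so it is a nonnegative multiple of $\mathrm{Ai}(-x-u)$. Letting $u\to\infty$ in (26) fixes the multiple as $\sqrt\pi$. The argument allows $x$ to run through any convergent sequence, so the convergence is locally uniform in $x$. Freezing the rotation at $\theta_c$ costs $O(d/\mu_*^2)=O(1/\ell)$. Taking $u=0$, we obtain (14) with the Airy function stated in (D).

It remains to show that the gap is empty. For $0\le\theta\le\theta_c-d$ and $n\le N$, the ratio in (24) is at least $1+1/(2\ell)$ when $N$ is large. Summing a geometric series in (10),

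$$
d\,\sigma_N(\theta)\le C\,d\,\ell\,X_N^2=2C\,P_N^2 .
\tag{27}
$$

The function $X_N/\sqrt w$ is a real trigonometric polynomial of degree $2N+1$ in $\theta/4$. It is the real part of $e^{i(\theta-\pi)/4}e^{-iN\theta/2}\varphi_N(z)$, whose argument increases by $2\pi(2N+1)$ over the period $8\pi$. It therefore has the maximal number of real zeros. So it is a constant times a product of sines, and is log-concave on $[0,\theta_c]$, where it is positive.

By (15) and the concavity of $V$, $P_N^2$ lies within absolute constant factors of a log-concave function of $x$ on $[-\theta_c/d,0]$. Since $P_N^2\to\pi\mathrm{Ai}(-x)^2$, there is a fixed $M_0$ such that, for large $N$, this function is smaller at $-M_0$ than at $0$ by at least a factor $e$. Log-concavity gives $P_N^2\le Ce^{-|x|/M_0}$ for $x\le-M_0$, and the same bound holds on $[-M_0,0]$ by uniform convergence. Integrating (27) completes the proof of (D).

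We turn to the levels near the origin when $g$ is finite. Here we can use the fact that the coefficients in (9) are positive. Let

$$
A_k=\prod_{j>k}\frac{1-q^j}{1-aq^j},\qquad A_{-1}=0,\qquad\text{so that}\qquad A_k-A_{k-1}=\frac{(1-a)q^k}{1-aq^k}\,A_k .
$$

Then (9) can be written as

$$
f_N(\theta)=\varphi_N(1)\sqrt{w(\theta)}\;\big\langle e^{i\theta(k-N/2)}\big\rangle,\qquad
\operatorname{Prob}(k)\propto q^{k/2}A_k\,(A_{N-k}-A_{N-k-1}),\quad 0\le k\le N .
\tag{28}
$$

Exclude the case $g=0$, $L=\infty$, which has been settled. Then $\epsilon\to0$. Writing $a=q^{\kappa_N}$, with $\kappa_N=\infty$ for $a=0$, we have $\kappa_N\to\kappa=ge^L\in[0,\infty]$.

Suppose first that $L>0$, and put $\theta=\epsilon x$ and $v=\epsilon(k-N/2)$. The sum for $\ln A_k$ is a Riemann sum, and

$$
A_k\to A(v)=\begin{cases}(1-e^{-L-v})^\kappa,& L<\infty,\ v>-L,\\ \exp(-ge^{-v}),&L=\infty.\end{cases}
$$

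The increments $A_{N-k}-A_{N-k-1}$ thus converge weakly to the probability measure $-dA(-v)$. The remaining factor in (28) is proportional to $e^{-v/2}A_k$. It stays uniformly bounded even after multiplication by $1+|v|$. For $L<\infty$ this is clear, and for $L=\infty$ it follows from $A_k\le\exp[-(1-a)q^{k+1}/(1-q)]$.

Consequently $\langle e^{ixv}\rangle$ converges locally uniformly, together with its derivative, to the characteristic function of the law proportional to $-e^{-v/2}A(v)\,dA(-v)$. For $0<\kappa<\infty$ this function is $J(x)/J(0)$, and for $\kappa=0$ it is $e^{iLx}$. For $L=\infty$ the law has density proportional to $e^{v/2-2g\cosh v}$, and the function is $\mathsf K_{1/2+ix}(2g)/\mathsf K_{1/2}(2g)$.

The prefactor in (28) equals $f_N(0)\sqrt{w(\theta)/w(0)}$. By (12), $f_N(0)$ tends to $\exp(-\kappa\int_L^\infty du/\sinh u)=\tanh^\kappa(L/2)$ for $L<\infty$, and to $e^{-2g}$ for $L=\infty$. Finally,

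$$
\frac{w(\theta)}{w(0)}=\prod_{k\ge0}\frac{1+s^2/\sinh^2[(k+\frac12)\epsilon/2]}{1+s^2/\sinh^2[(k+\frac12+\kappa_N)\epsilon/2]}
\longrightarrow\cosh(\pi x)\,\frac{|\Gamma(\kappa+\frac12+ix)|^2}{\Gamma(\kappa+\frac12)^2},
\tag{29}
$$

where the last fraction is $1$ for $\kappa=\infty$. The convergence is locally uniform, since the logarithm of the $k$th factor lies between $0$ and $x^2/(k+\frac12)^2$. The prefactor is real, and the characteristic functions converge with their derivatives, so the kernel (10) converges locally uniformly. As $\mathsf K_{1/2}(2g)=\sqrt{\pi/4g}\,e^{-2g}$, we obtain (5) and (6), and the sine kernel when $\kappa=0$.

If $L=0$, put $\theta=2x/N$. Now $A_k/A_N\to t^\kappa$ when $k/N\to t>0$, and $q^{k/2}\to1$. So $k/N$ tends in law to a beta distribution with parameters $(\kappa+1,\kappa)$, or to the constant $1$ if $\kappa=0$. The average in (28) tends, with its derivative, to $e^{-ix}{}_1F_1(\kappa+1;2\kappa+1;2ix)$.

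We have $\alpha_n\le\kappa_N/(n+\kappa_N)$ for all $n$, with a difference $O(n\epsilon^2)$ for $n\le N$. The leading coefficient of $\varphi_N$ is $\prod_{n>N}\rho_n$, since $D(0)=1$. Hence

$$
\varphi_N(1)=\prod_{n>N}\rho_n\prod_{n=1}^{N}(1+\alpha_n)\sim\frac{\Gamma(1+\kappa)}{\Gamma(1+2\kappa)}\,N^{\kappa_N}.
$$

For $x\ne0$ we have $\epsilon/|s|\to0$, and (15) gives $w\sim|\theta|^{2\kappa_N}$. The prefactor stays bounded near $x=0$, because the product in (29) increases with $s^2$. This gives (7), or the sine kernel when $\kappa=0$, and completes the proof of (B) and (C).

We can now deduce (A). It suffices to argue along subsequences on which $g$ and $L$ converge, leaving aside the case covered by (16).

If $g<\infty$, the scale $d$ used at the origin is comparable to $1/\min(N,\epsilon^{-1})$. When $\theta_N/d$ is bounded, so is $\int_0^{\theta_N}\sigma_N\,d\theta$, by (B) and (C). When $\theta_N/d\to\infty$, (13) gives $\Lambda s\to\infty$ and $\alpha/s\le2g/(\Lambda s)\to0$. Then $B_N(\theta_N)\to\infty$ and (23) applies.

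If $g=\infty$, (D) shows that the integral can diverge only if $(\theta_N-\theta_c)/d\to+\infty$. Since $B_N$ increases on $(\theta_c,\pi]$ and $B_N(\theta_c+xd)\to2x^{3/2}$, (23) applies again. This proves (A).

The argument also shows that no part of the spectrum has been missed. Along a subsequence, any $\theta_N\in[0,\pi]$ has the sine limit, or lies within $O(d)$ of the origin or of the edge, or lies in the empty gap.

The number variance follows at once. At $\theta=\pi$ the integral in (A) equals $N/2$. For every sequence of parameters in our range, the variance in an arc of $m$ mean spacings around $\pi$ therefore tends to Dyson's value, which grows as $\pi^{-2}\ln m$ [1]. The linear term in [2] arose from multiplying the polynomials by a constant to allow for the gap. No such correction is needed, since the gap is already contained in (10).

For the choice $q=e^{-1/N}$, $a=e^{-1/\lambda}$ made in [2], the gap opens precisely when $N/\lambda\to\infty$. Values of $\lambda$ proportional to $N$, which include the critical value suggested there, give (6) with $L=\frac12$ and $\kappa=N/\lambda$.

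We should check that (5) and (6) are not the sine, Airy or confluent processes after a shift and a change of scale. By (12), their density is bounded below by $K^F(0,0)=F(0)^2\langle v\rangle/\pi$. This is positive, because the limiting law of $v$ has a larger density at $v$ than at $-v$ for $0<v<L$. That excludes the Airy kernel and (7), whose densities have infimum zero. Next, (13) and (20) give $|F(x)|\to1$ as $|x|\to\infty$, so

$$
\limsup_{|x|\to\infty}\pi|xK^F(x,0)|\le F(0)<1 .
\tag{30}
$$

The left side is determined by the one- and two-level functions, and it equals $1$ for a sine process of any density.

The largest value of $g$ at given $q$ occurs for $a=0$, where $g=Ne^{-L}/2L$. Write

$$
N\ln(1/q)=2\ln N-2\ln\ln N+2\tau .
\tag{31}
$$

If $\tau\to+\infty$, then $g\to0$ for every choice of $a\in[0,1)$, and Dyson's law holds throughout the spectrum. If $a=0$ and $\tau$ is fixed, we obtain (5) with $g=e^{-\tau}/2$. If $a=0$ and $\tau\to-\infty$, there is a gap. The threshold (31) is therefore sharp. The gap opens here through a kernel of classical functions, whereas in a smooth field such as that of Gross and Witten it opens through a Painlevé II kernel [14].

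The process (5) has one further property worth recording. The series

$$
2\mathsf K_\nu(2g)=\sum_\pm\Gamma(\pm\nu)\,g^{\mp\nu}\,{}_0F_1(;1\mp\nu;g^2)
$$

gives $F=e^{i\vartheta}(1+E)$, with $\vartheta=\arg\Gamma(\frac12+ix)-x\ln g$, $E=O(1/|x|)$ and $E'=O(\ln|x|/|x|)$. Hence, for fixed $g$ and $|x|\to\infty$,

$$
K^F(x,x)=\frac1\pi\ln\frac{|x|}{g}+O\Big(\frac{\ln|x|}{|x|}\Big).
\tag{32}
$$

For $g=\pi$, the density in the variable $T=2x$ is $(2\pi)^{-1}\ln(|T|/2\pi)+o(1)$, the mean density of the zeros of the Riemann zeta function. The corresponding property of the zeros of Macdonald functions goes back to Pólya, and was developed by Lagarias for the Morse potential [15].

In summary, for unitary symmetry and $0\le a<1$ we have found the local statistics of the model (1) along arbitrary sequences of parameters. The model does not interpolate towards Poisson statistics. Its departures from Dyson's law consist of the Airy edges of a gap and of the processes (5)–(7) through which the gap opens, and they occur up to the sharp threshold (31).

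&nbsp;
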